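\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\bT}{\overline{T}}
\newcommand{\te}{\tilde e}
\newcommand{\tr}{\tilde r}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\diag}{diag}
\allowdisplaybreaks

\title{A Corrected V-Cycle for Nonsymmetric Algebraic Multigrid\\
That Converges for All Coarse Spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For Hermitian positive definite matrices, a Galerkin V-cycle with convergent
relaxation converges for all coarse spaces, and approximation properties decide
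how fast. For nonsymmetric matrices, accurate restriction and interpolation can
still give a singular coarse-grid operator, and multilevel theory has relied on
compatibility assumptions on every level.

We remove these assumptions by changing how the cycle is assembled.
Interpolation is smoothed by the relaxation, and each V-cycle is followed by one
additive correction. The method applies directly to a nonsingular matrix $A$
with positive semidefinite Hermitian part, and to any nonsingular $A$ through a
skew-Hermitian system of twice the size. With suitably damped relaxation, it
converges for \emph{every} choice of tentative transfer operators, and its rate
has matching upper and lower bounds. If the tentative operators are normalized
and satisfy multilevel fractional approximation properties of power
$\beta>1/2$, which involve only the fine-grid matrix, then convergence in the
$\sqrt{A^*A}$-norm is independent of the problem size and the number of levels.
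One Richardson step per level suffices if iterates are averaged. For
$\beta=1/2$, the number of cycles is at most proportional to the number of
levels. Corresponding bounds hold for the uncorrected smoothed aggregation
V$(1,1)$-cycle, with prescribed weights, as a GMRES preconditioner. Sparsity of
the coarse-grid operators is not guaranteed in general. For a class of inf-sup
stable stencils on tensor grids, a cycle costs $O(n)$ or $O(n\log n)$ after a
setup of at most $O(n^{3/2})$.
\end{abstract}

\section{Introduction}\label{sec:intro}

Algebraic multigrid (AMG) for a Hermitian positive definite (HPD) matrix rests
on three facts. First, a Galerkin V-cycle with convergent relaxation cannot
diverge, however interpolation is chosen. Second, its convergence factor is
given by an identity \cite{XZ}. Third, this factor can be bounded, with no
regularity assumption, by how well the coarse spaces approximate fine-grid
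vectors \cite{BPWX,VBM}. Designing a solver is thereby reduced to a problem of
approximation. The purpose of this paper is to obtain the same reduction for a
general nonsingular system $Ax=b$.

The difficulty is that the correction $I-P(R^*AP)^{-1}R^*A$ built from a
restriction $R$ and an interpolation $P$ is oblique. When $A$ is a lower-order
perturbation of an HPD operator, this can be handled by making the coarsest grid
fine enough \cite{BKP}. For general $A$, Brezina et al.\ \cite{BMMRS} proposed
that $P$ approximate right singular vectors and $R$ left singular vectors. They
proved two-grid convergence in the $\sqrt{A^*A}$-norm, assuming that the
correction is bounded. Manteuffel and Southworth \cite{MS} introduced fractional
approximation properties and showed that such properties do not even make $R^*AP$
nonsingular. They proved W-cycle convergence when, on every level, $P$ has a
strong approximation property, $R$ has a fractional one, and the pair satisfies
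an angle condition. Their proof also needs sufficiently many relaxation steps on
the normal equations. They asked for a practical way to guarantee compatibility
of $R$ and $P$, and for an analysis with more practical relaxation and weaker
hypotheses.

Much subsequent work makes the correction orthogonal in some HPD inner product.
Southworth and Manteuffel \cite{SM} characterize the pairs with this property,
X.~Xu \cite{Xu} gives a two-grid identity and a theory of inexact coarse solves,
and Krzysik et al.\ \cite{Ketal} identify optimal two-level transfer operators.
The closest multilevel result is that of Nabben and Rooch \cite{NR}, who extend
McCormick's V-cycle bound in this framework. Orthogonality, however, makes the
range of one transfer operator a function of the other, through a matrix that is
generally dense in the case of the $\sqrt{A^*A}$-norm. The sparse choice $R=AP$
is multigrid for the normal equations. With Richardson relaxation it requires
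approximation power $\beta=1$ already on two grids, whereas the counterpart of
the classical weak approximation property is $\beta=1/2$.

Here the corrections are allowed to be oblique, and none of them is estimated.
We use instead an exact formula for the whole cycle. If interpolation is a
tentative operator smoothed by the relaxation, then the error propagator of the
V-cycle is the resolvent
\[
(I+\widehat WA)^{-1},
\]
where $\widehat W$ is an additive multilevel operator, of the type introduced in
\cite{BPX}, built from the \emph{tentative} operators. If $\widehat W$ were HPD
and $A+A^*\ge0$, this resolvent would be a contraction. One additive correction
compensates for the non-Hermitian part of $\widehat W$, and a skew-Hermitian
embedding removes the condition on $A+A^*$.

Section~\ref{sec:uncond} proves this formula and shows that, with suitably
damped relaxation, the corrected cycle converges for all tentative operators. It
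also determines the rate up to a factor that depends only on the damping
(Theorem~\ref{th:uncond}). Section~\ref{sec:multi} shows that the norms of the
coarse-grid operators decay geometrically for any tentative operators of norm at
most one. This leads to the main result, Theorem~\ref{th:main}: for normalized
tentative operators, fine-grid approximation properties with $\beta>1/2$ imply
level-independent convergence in the $\sqrt{A^*A}$-norm. Nothing is assumed
about the relation between $R$ and $P$ or about any coarse-grid operator.
Section~\ref{sec:grid} verifies the hypotheses and bounds the cost for a class
of grid problems, and Section~\ref{sec:disc} discusses limitations.

Several ingredients are known. The uncorrected cycles are forms of smoothed
aggregation, which is analyzed for HPD matrices in \cite{VBM,GJV,BFV} and
developed for nonsymmetric matrices in \cite{ST,BMMRS}. A different additive
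representation of the V-cycle, in terms of smoothed operators, appears in
\cite{VY}. The correction step and its energy estimate follow the hybrid
proximal extragradient principle \cite{SS,Tseng}. Averaging and restarting such
iterations is standard in optimization \cite{AHLL}. The coarsening in
Section~\ref{sec:decay} is related to repeated squaring in solvers for graph
Laplacians \cite{PS,Cetal}. The contribution here is the identification of the
V-cycle as an inexact proximal step in the additive multilevel metric, and the
convergence theory that follows.

\section{Convergence for all coarse spaces}\label{sec:uncond}

\subsection{Background, definitions, and assumptions}\label{sec:back}

Unmarked norms are Euclidean. For HPD $H$, let $\|v\|_H^2=\ip{Hv}{v}$, with the
same notation for the induced operator norm. Write $|A|=\sqrt{A^*A}$ and
$|A^*|=\sqrt{AA^*}$. The singular value decomposition shows that, for
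nonsingular $A$,
\begin{equation}\label{eq:dual}
\|v\|_{|A|}=\|Av\|_{|A^*|^{-1}}.
\end{equation}
A matrix $\cA$ is \emph{accretive} if $\re\ip{\cA v}{v}\ge0$ for all $v$.

Let $A\in\mathbb C^{n\times n}$ be nonsingular. Let $P_\ell$ and $R_\ell$,
$1\le\ell<L$, be two sequences of tentative operators, each mapping level
$\ell+1$ to level $\ell$, where level $1$ is $\mathbb C^n$ and $L\ge2$. The
method is applied to a nonsingular accretive system $\cA z=f$ with tentative
operators $T_\ell$, obtained in one of two ways.
\begin{itemize}
\item \emph{General setting.} For any $A$, $P_\ell$, and $R_\ell$, take
\begin{equation}\label{eq:embed}
\cA=\begin{pmatrix}0&-A^*\\A&0\end{pmatrix},\qquad
f=\begin{pmatrix}0\\b\end{pmatrix},\qquad
T_\ell=\begin{pmatrix}P_\ell&0\\0&R_\ell\end{pmatrix}.
\end{equation}
The solution is $z=(x,0)$. An initial guess $x_0$ is extended to $z_0=(x_0,0)$,
and the first block of an iterate is the approximation to $x$. The two sequences
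may have different coarse dimensions.
\item \emph{Accretive setting.} If $A$ is accretive and $R_\ell=P_\ell$, one may
instead take $\cA=A$, $f=b$, and $T_\ell=P_\ell$.
\end{itemize}
Composite operators are denoted by $\bT_1=I$ and $\bT_\ell=T_1\cdots T_{\ell-1}$.

The operator on level $\ell$ is $\cA_\ell$, with $\cA_1=\cA$. Relaxation on that
level is given by a nonsingular matrix $M_\ell$ and has error propagator
$G_\ell=I-M_\ell^{-1}\cA_\ell$.

\begin{definition}[Admissible relaxation]\label{def:adm}
Let $0\le\omega\le1$. Relaxation is \emph{$\omega$-admissible}, with HPD weight
$D_\ell$, if
\[
\big\|I-D_\ell^{-1/2}(M_\ell-\cA_\ell)D_\ell^{-1/2}\big\|\le\omega .
\]
\end{definition}

This is a damping condition, and it can always be met. Richardson relaxation,
$M_\ell=D_\ell=\tau^{-1}I$, is $\omega$-admissible when
$\tau\|\cA_\ell\|\le\omega$. Any relaxation for which $M_\ell-\cA_\ell$ has
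positive definite Hermitian part is admissible with some $\omega<1$, as one sees
by taking $D_\ell$ to be a large multiple of $I$. This includes sufficiently
damped Jacobi and Gauss--Seidel when $\cA_\ell$ has a positive diagonal. A
shifted direct solve, $M_\ell=\cA_\ell+D_\ell$, is $0$-admissible. Admissible
relaxation need not converge by itself: Richardson relaxation diverges for
\eqref{eq:embed} with every $\tau>0$.

The weights define the HPD operator
\begin{equation}\label{eq:W}
W=\sum_{\ell=1}^L\bT_\ell D_\ell^{-1}\bT_\ell^*,
\end{equation}
which is applied by one sweep of restrictions and one sweep of interpolations.
We use the standard inequality
\begin{equation}\label{eq:sum}
\Big\|\sum_\ell\bT_\ell v_\ell\Big\|_{W^{-1}}^2\le\sum_\ell\|v_\ell\|_{D_\ell}^2 .
\end{equation}
To verify it, call the sum on the left $v$. The Cauchy--Schwarz inequality gives
$|\ip vw|^2\le\|w\|_W^2\sum_\ell\|v_\ell\|_{D_\ell}^2$ for all $w$, and one takes
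$w=W^{-1}v$.

\subsection{Building the cycle}\label{sec:cycle}

Restrict with $T_\ell^*$ and interpolate with $G_\ell T_\ell$. The
Petrov--Galerkin coarse-grid operators are then
\begin{equation}\label{eq:coarse}
\cA_{\ell+1}=T_\ell^*\cA_\ell G_\ell T_\ell ,
\end{equation}
and the V-cycle with one pre-relaxation is $B=B_1$, where
\begin{equation}\label{eq:B}
B_L=M_L^{-1},\qquad
B_\ell=M_\ell^{-1}+G_\ell T_\ell B_{\ell+1}T_\ell^*(I-\cA_\ell M_\ell^{-1}).
\end{equation}
The next lemma expresses the output of the cycle through the residual that
remains \emph{after} the cycle.

\begin{lemma}[Resolvent identity]\label{lem:id}
Given $r$, let $u=Br$, $\tr=r-\cA u$, and $\tr_\ell=\bT_\ell^*\tr$. There are
vectors $g_\ell$ such that
\begin{equation}\label{eq:id}
u=\sum_{\ell=1}^L\bT_\ell g_\ell,\qquad (M_\ell-\cA_\ell)g_\ell=\tr_\ell .
\end{equation}
If every $M_\ell-\cA_\ell$ is nonsingular, then $u=\widehat W\tr$ and
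\begin{equation}\label{eq:res}
I-B\cA=(I+\widehat W\cA)^{-1},\qquad
\widehat W:=\sum_{\ell=1}^L\bT_\ell(M_\ell-\cA_\ell)^{-1}\bT_\ell^* .
\end{equation}
\end{lemma}

\begin{proof}
Let $r_1=r$, $r_{\ell+1}=T_\ell^*(I-\cA_\ell M_\ell^{-1})r_\ell$, and
$u_\ell=B_\ell r_\ell$. With the convention $T_Lu_{L+1}=0$, equation \eqref{eq:B}
reads
\[
u_\ell=T_\ell u_{\ell+1}+g_\ell,\qquad
g_\ell:=M_\ell^{-1}(r_\ell-\cA_\ell T_\ell u_{\ell+1}).
\]
This gives the first formula in \eqref{eq:id}. It also gives
\[
r_\ell-\cA_\ell u_\ell=(M_\ell-\cA_\ell)g_\ell
=(I-\cA_\ell M_\ell^{-1})(r_\ell-\cA_\ell T_\ell u_{\ell+1}).
\]
Since $(I-\cA_\ell M_\ell^{-1})\cA_\ell=\cA_\ell G_\ell$, applying $T_\ell^*$ and
using \eqref{eq:coarse} yields
\[
T_\ell^*(r_\ell-\cA_\ell u_\ell)=r_{\ell+1}-\cA_{\ell+1}u_{\ell+1}.
\]
Thus $r_\ell-\cA_\ell u_\ell=\tr_\ell$ for all $\ell$, which proves
\eqref{eq:id}. Finally, take $r=\cA e$ and $\te=(I-B\cA)e$. Then $\tr=\cA\te$ and
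$e=\te+u=(I+\widehat W\cA)\te$ for every $e$, which proves \eqref{eq:res}.
\end{proof}

The lemma says that $B$ solves the implicit equation $u=\widehat W(r-\cA u)$. We
use the cycle to predict the new residual, and then take the step with the
Hermitian operator $W$ in place of $\widehat W$.

\begin{definition}[Corrected V-cycle]
Given $z_0$, set
\begin{equation}\label{eq:iter}
\tilde z_j=z_j+B(f-\cA z_j),\qquad z_{j+1}=z_j+W(f-\cA\tilde z_j),\qquad
\bar z_k=\frac1k\sum_{j=0}^{k-1}\tilde z_j .
\end{equation}
The corresponding errors are $\te_j=z-\tilde z_j$, $e_j=z-z_j$, and
$\bar e_k=z-\bar z_k$. Thus $e_{j+1}=Ee_j$, where $E=I-W\cA(I-B\cA)$.
\end{definition}

The correction costs one fine-grid residual and one application of $W$.

\subsection{Stability of the cycle and its convergence factor}\label{sec:rate}

Define $\mathcal Q(v)=2\re\ip{\cA v}{v}+\|\cA v\|_W^2$ and
\begin{equation}\label{eq:K}
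K=\max_{v\ne0}\frac{\|v\|_{W^{-1}}}{\|\cA v\|_W}=\|W^{-1/2}\cA^{-1}W^{-1/2}\|,
\qquad
\mu=\min_{v\ne0}\frac{\mathcal Q(v)}{\|v\|_{W^{-1}}^2}.
\end{equation}
These constants depend only on the fine-grid matrix, the tentative operators,
and the weights. For accretive $\cA$ we have $\mu\ge K^{-2}$, with equality if
$\cA$ is skew-Hermitian.

\begin{theorem}[Convergence for all coarse spaces]\label{th:uncond}
Let $\cA$ be nonsingular and accretive, let the $T_\ell$ be arbitrary, and let
relaxation be $\omega$-admissible on every level.
\begin{enumerate}
\item For $\omega\le1$, we have $\|E\|_{W^{-1}}\le1$ and
\begin{equation}\label{eq:avg}
K^{-1}\|\bar e_k\|_{W^{-1}}\le\|\cA\bar e_k\|_W\le\frac2k\|e_0\|_{W^{-1}}.
\end{equation}
\item For $\omega<1$, let $\chi=(1+\omega)/(1-\omega)$. Then, for all $e$,
\begin{equation}\label{eq:strict}
\|\cA(I-B\cA)e\|_W^2\le\chi\|e\|_{W^{-1}}^2,\qquad
\|E\|_{W^{-1}}^2\le1-\frac1{\chi(1+K)^2}.
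\end{equation}
\item For $\omega<1$, let $C_\omega=(1+\omega)/(1-\omega)^3$. Then
\begin{equation}\label{eq:sharp}
\frac1{C_\omega}\,\frac\mu{1+\mu}\le1-\|E\|_{W^{-1}}^2\le C_\omega\,\frac\mu{1+\mu}.
\end{equation}
\end{enumerate}
\end{theorem}

\begin{proof}
Fix $e$ and apply Lemma~\ref{lem:id} to $r=\cA e$. Put $\te=e-u$, so that
$\tr=\cA\te$ and $Ee=e-W\tr$. Define
\[
\xi^2=\sum_\ell\|g_\ell\|_{D_\ell}^2,\qquad
\eta^2=\sum_\ell\|g_\ell-D_\ell^{-1}\tr_\ell\|_{D_\ell}^2 .
\]
Admissibility, \eqref{eq:id}, and \eqref{eq:sum} give
\begin{equation}\label{eq:xieta}
\eta\le\omega\xi,\qquad\|u\|_{W^{-1}}\le\xi,\qquad\|u-W\tr\|_{W^{-1}}\le\eta .
\end{equation}
We have $\sum_\ell\ip{\tr_\ell}{g_\ell}=\ip{\tr}{u}$ and
$\sum_\ell\|D_\ell^{-1}\tr_\ell\|_{D_\ell}^2=\|\tr\|_W^2$. Expanding $\eta^2$, and
separately using the triangle inequality, we obtain
\begin{equation}\label{eq:expand}
\xi^2-\eta^2=2\re\ip{\tr}{u}-\|\tr\|_W^2,\qquad
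\xi-\eta\le\|\tr\|_W\le\xi+\eta .
\end{equation}
The decrease in the squared error is therefore
\begin{equation}\label{eq:energy}
\Theta:=\|e\|_{W^{-1}}^2-\|Ee\|_{W^{-1}}^2
=2\re\ip{\tr}{e}-\|\tr\|_W^2
=2\re\ip{\cA\te}{\te}+\xi^2-\eta^2 .
\end{equation}
The right-hand side is nonnegative, so $\|E\|_{W^{-1}}\le1$. Summing
$W\cA\te_j=e_j-e_{j+1}$ over $j$ gives $W\cA\bar e_k=(e_0-e_k)/k$. Taking the
$W^{-1}$-norm proves the second inequality in \eqref{eq:avg}. The first is the
definition of $K$.

Now let $\omega<1$. Then $\xi+\eta\le\chi(\xi-\eta)$, and \eqref{eq:expand}
implies
\[
\chi^{-1}\|\tr\|_W^2\le\xi^2-\eta^2\le\chi\|\tr\|_W^2 .
\]
By \eqref{eq:energy} and accretivity,
\begin{equation}\label{eq:ThetaQ}
\chi^{-1}\mathcal Q(\te)\le\Theta\le\chi\,\mathcal Q(\te).
\end{equation}
In particular $\|\tr\|_W^2\le\chi\Theta\le\chi\|e\|_{W^{-1}}^2$, which is the
first bound in \eqref{eq:strict}. Also
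$\xi^2\le\Theta/(1-\omega^2)\le\chi\Theta$. The second bound follows from
\[
\|e\|_{W^{-1}}\le\|\te\|_{W^{-1}}+\|u\|_{W^{-1}}
\le K\|\tr\|_W+\xi\le(1+K)\sqrt{\chi\Theta}.
\]

For \eqref{eq:sharp}, let $\gamma=\|\te+W\tr\|_{W^{-1}}$, so that
$\gamma^2=\|\te\|_{W^{-1}}^2+\mathcal Q(\te)$. The number $\xi-\eta$ is at most
$\|\tr\|_W\le\gamma$, and it is also at most $\Theta^{1/2}\le\|e\|_{W^{-1}}$.
Since $e-(\te+W\tr)=u-W\tr$, equation \eqref{eq:xieta} gives
\[
\big|\|e\|_{W^{-1}}-\gamma\big|\le\eta\le\frac\omega{1-\omega}(\xi-\eta)
\le\frac\omega{1-\omega}\min\{\gamma,\|e\|_{W^{-1}}\}.
\]
Hence $(1-\omega)\gamma\le\|e\|_{W^{-1}}\le\gamma/(1-\omega)$. Together with
\eqref{eq:ThetaQ}, this shows that, for $e\ne0$, the ratio
$\Theta/\|e\|_{W^{-1}}^2$ is within a factor $C_\omega$ of
\[
\frac{\mathcal Q(\te)}{\|\te\|_{W^{-1}}^2+\mathcal Q(\te)}.
\]
Because $\omega<1$, each $M_\ell-\cA_\ell$ is nonsingular, and $e\mapsto\te$ is a
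bijection by \eqref{eq:res}. Minimizing over $e$ proves \eqref{eq:sharp}.
\end{proof}

For $\omega=0$ we have $\widehat W=W$, the correction changes nothing, and
\eqref{eq:sharp} is an identity. If in addition $\cA$ is HPD, it reads
$\|E\|_{W^{-1}}=1-1/(1+K)$, which has the form of the identity in \cite{XZ}. In
the general setting with fixed $\omega<1$, it shows that a family of corrected
cycles contracts uniformly in the $W^{-1}$-norm \emph{if and only if} $K$ is
bounded.

Only the smallest singular value of $W^{1/2}\cA W^{1/2}$ is needed for these
convergence bounds. A method preconditioned by $W$ alone would also be affected
by the largest one, which can be unbounded (see Example~\ref{ex:hyp}).

The correction cannot simply be omitted. For \eqref{eq:embed} with $T_1=0$ and
Richardson relaxation, the uncorrected iteration diverges. It can, however, be
replaced by polynomial acceleration.

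\begin{theorem}[The uncorrected cycle]\label{th:poly}
Assume the hypotheses of Theorem~\ref{th:uncond} with $\omega<1$. Let
$K_0\ge\max\{K,1\}$ and $a>\pi/(2\arccos\omega)$. There is a polynomial $p$,
depending only on $\omega$, $a$, and $K_0$, such that
\[
p(0)=1,\qquad\deg p\le C(\omega,a)K_0^a,\qquad\|p(B\cA)\|_{W^{-1}}\le\tfrac12 .
\]
\end{theorem}

\begin{proof}
See the Appendix.
\end{proof}

\section{Multilevel convergence in the $\sqrt{A^*A}$-norm}\label{sec:multi}

For $K$ to be small, $W$ must be large on singular vectors with small singular
values. This calls for long relaxation steps on coarse levels, while
admissibility limits a Richardson step to $1/\|\cA_\ell\|$.
Section~\ref{sec:decay} shows that the step can be doubled from one level to the
next. Section~\ref{sec:fap} then bounds $K$ by approximation properties.

\subsection{Decay of the coarse-grid operators}\label{sec:decay}

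From now on, $A$ is scaled so that $\|A\|=\|\cA\|\le1$. Fix
\begin{equation}\label{eq:tau}
\tau_1=1,\qquad\tau_\ell=2^{\ell-3}\quad(\ell\ge2).
\end{equation}
On levels $\ell<L$, take $D_\ell=\tau_\ell^{-1}I$ and one of two relaxations:
\begin{align*}
\text{Scheme I:}&\quad M_\ell^{-1}=\tau_\ell I,
 &G_\ell&=I-\tau_\ell\cA_\ell,\\
\text{Scheme II:}&\quad M_\ell^{-1}=\tau_\ell\big(I-\tfrac14\tau_\ell\cA_\ell\big),
 &G_\ell&=\big(I-\tfrac12\tau_\ell\cA_\ell\big)^2 .
\end{align*}
On the coarsest level, solve directly with a shift $\epsilon>0$. That is,
$M_L=\cA_L+\epsilon I$ and $D_L=\epsilon I$.

Scheme I uses one Richardson step per level. Scheme II is the usual
Petrov--Galerkin smoothed aggregation V$(1,1)$-cycle. To see this, put
$S_\ell=I-\frac12\tau_\ell\cA_\ell$, interpolate with $S_\ell T_\ell$, and
restrict with $T_\ell^*S_\ell$. Take one Richardson step of length $\tau_\ell/2$
before the coarse-grid correction and one after it. The coarse-grid operator is
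$T_\ell^*\cA_\ell S_\ell^2T_\ell$, and the cycle is
\[
\tfrac12\tau_\ell(I+S_\ell)+S_\ell^2T_\ell B_{\ell+1}T_\ell^*S_\ell^2 ,
\]
in agreement with \eqref{eq:coarse} and \eqref{eq:B}.

\begin{lemma}[Decay]\label{lem:decay}
Let $\cA$ be accretive with $\|\cA\|\le1$, and let $\|T_\ell\|\le1$ for all
$\ell$. For both schemes,
\begin{equation}\label{eq:coco}
\re\ip{\cA_\ell v}{v}\ge\tau_\ell\|\cA_\ell v\|^2\qquad
\text{for all $v$ and }2\le\ell\le L,
\end{equation}
and $\|\cA_\ell\|\le1/\tau_\ell$ for all $\ell$. Scheme I is $1$-admissible and
Scheme II is $\frac56$-admissible on every level. If $\cA$ is nonsingular and the
$T_\ell$ are injective, then every $\cA_\ell$ in Scheme II is nonsingular.
\end{lemma}

\begin{proof}
We argue by induction. Let $\ell<L$, assume \eqref{eq:coco} on level $\ell$ if
$\ell\ge2$, and write $\tau=\tau_\ell$ and $Z=\tau\cA_\ell$. Then $\|Z\|\le1$.
For $\ell=1$ this is a hypothesis, and otherwise it follows from \eqref{eq:coco}
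by the Cauchy--Schwarz inequality.

The matrix in Definition~\ref{def:adm} is $\Phi=I-\tau(M_\ell-\cA_\ell)$. For
Scheme I, $\Phi=Z$. For Scheme II, $M_\ell$ is well defined and
\[
\Phi=Z(3I-Z)(4I-Z)^{-1}=\tfrac34Z-\tfrac14Z^2(4I-Z)^{-1},
\]
so $\|\Phi\|\le\frac34+\frac1{12}=\frac56$. This proves admissibility on level
$\ell$.

For a vector $v$ on level $\ell+1$, set
\[
w=T_\ell v,\qquad y=M_\ell^{-1}\cA_\ell w,\qquad
h=\cA_\ell(w-y)=(M_\ell-\cA_\ell)y .
\]
Then $w-y=G_\ell w$, so $\cA_{\ell+1}v=T_\ell^*h$. Moreover $\tau h=y-\Phi y$, and
\begin{equation}\label{eq:split}
\re\ip{\cA_{\ell+1}v}{v}=\re\ip hw=\re\ip{\cA_\ell(w-y)}{w-y}+\re\ip hy .
\end{equation}
We claim that this is at least $\tau_{\ell+1}\|h\|^2$. Since
$\|h\|\ge\|T_\ell^*h\|$, the claim gives \eqref{eq:coco} on level $\ell+1$.

For $\ell=1$, the first term on the right of \eqref{eq:split} is nonnegative.
Squaring $\|y-h\|=\|\Phi y\|\le\|y\|$ shows that the second is at least
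$\frac12\|h\|^2=\tau_2\|h\|^2$.

For $\ell\ge2$, the first term is at least $\tau\|h\|^2$ by \eqref{eq:coco}. As
$\tau_{\ell+1}=2\tau$, it suffices to prove the same bound for the second term.
Because $\tau h=y-\Phi y$, that bound is equivalent to
\[
\re\ip{\Phi y}{y}\ge\|\Phi y\|^2 .
\]
For Scheme I this is \eqref{eq:coco}. For Scheme II, let
$y'=(3I-Z)(4I-Z)^{-1}y$. Then $\Phi y=Zy'$ and
$y=\frac43y'+\frac13(3I-Z)^{-1}Zy'$. Using \eqref{eq:coco} and
$\|(3I-Z)^{-1}\|\le\frac12$, we find
\[
\re\ip{\Phi y}{y}\ge\big(\tfrac43-\tfrac16\big)\|Zy'\|^2\ge\|\Phi y\|^2 .
\]
This proves the claim and completes the induction.

Since $\cA_L$ is accretive, $M_L$ is nonsingular, and it is $0$-admissible.
Finally, the claim shows that $\cA_{\ell+1}v=0$ forces
$h=\cA_\ell G_\ell T_\ell v=0$. In Scheme II, $G_\ell=(I-Z/2)^2$ is nonsingular,
so the last assertion also follows by induction.
\end{proof}

When the $T_\ell$ have orthonormal columns, Scheme I has a simple description.
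For $\ell\ge2$, the matrices $Y_\ell=I-2\tau_\ell\cA_\ell$ have norm at most one
and satisfy $Y_{\ell+1}=T_\ell^*Y_\ell^2T_\ell$. Each level is obtained by
squaring and then compressing.

\subsection{Approximation properties}\label{sec:fap}

\begin{definition}[Multilevel fractional approximation property]\label{def:fap}
A sequence $(T_\ell)$ is \emph{normalized}, with constant $c_0\in(0,1]$, if
$\|T_\ell\|\le1$ and $\bT_\ell^*\bT_\ell\ge c_0I$ on all levels. Let $\Pi_\ell$ be
the orthogonal projection onto the range of $\bT_\ell$. The sequence has the
\emph{multilevel} FAP$(\beta)$ with respect to an HPD matrix $\Lambda$, with
constant $K_F>0$, if
\begin{equation}\label{eq:fap}
\|(I-\Pi_{\ell+1})v\|^2\le K_F\,\big\|(2^{\ell-1}\Lambda)^\beta v\big\|^2
\qquad\text{for all $v$ and }1\le\ell<L .
\end{equation}
\end{definition}

Operators with orthonormal columns, as used in aggregation, are normalized with
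$c_0=1$. For $L=2$ and $\|\Lambda\|=1$, condition \eqref{eq:fap} is the
FAP$(\beta,0)$ of \cite{MS}. For $\beta=1/2$, it is a multilevel weak
approximation property of the kind used in \cite{VBM}. Informally, level $\ell$
must resolve the eigenvectors of $\Lambda$ with eigenvalues below about
$2^{-\ell}$.

\begin{remark}
More aggressive coarsening can be accommodated. Suppose \eqref{eq:fap} holds with
$2^{\nu(\ell-1)}$ in place of $2^{\ell-1}$, for an integer $\nu\ge1$. Inserting
$\nu-1$ identity operators after each $T_\ell$ gives a sequence satisfying
\eqref{eq:fap} with the same constants. The price is more fill in the
coarse-grid operators.
\end{remark}

Define
\begin{equation}\label{eq:Cstar}
C_*=\begin{cases}
c_0^{-1}\Big[1+8K_F^{1/(2\beta)}\Big(2+\dfrac1{1-2^{1-2\beta}}\Big)\Big],&\beta>1/2,\\[2ex]
c_0^{-1}\big[1+4(L-1)K_F\big],&\beta=1/2 .
\end{cases}
\end{equation}
The next lemma is the classical passage from an approximation estimate to a
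stable decomposition; compare \cite{BY}.

\begin{lemma}[Stable decomposition]\label{lem:stable}
Let $(T_\ell)$ be normalized and have the multilevel FAP$(\beta)$ with respect to
$\Lambda$, where $\beta\ge1/2$. Use the weights of Section~\ref{sec:decay}, with
$0<\epsilon\le\lambda_{\min}(\Lambda)$. Then $W^{-1}\le C_*\Lambda$.
\end{lemma}

\begin{proof}
The ranges of the $\bT_\ell$ are nested. Given $v$, we can therefore define
$v_\ell$ by $\bT_\ell v_\ell=(\Pi_\ell-\Pi_{\ell+1})v$ for $\ell<L$ and by
$\bT_Lv_L=\Pi_Lv$. These terms sum to $v$. Since
$\tau_\ell^{-1}\le4\cdot2^{1-\ell}$, inequality \eqref{eq:sum} gives
\[
c_0\|v\|_{W^{-1}}^2\le\epsilon\|v\|^2+4\sum_{\ell<L}2^{1-\ell}\|(I-\Pi_{\ell+1})v\|^2 .
\]
The first term is at most $\|v\|_\Lambda^2$. If $\beta=1/2$, each term of the sum
is at most $K_F\|v\|_\Lambda^2$, and we are done.

Let $\beta>1/2$. Let $\hat v_i$ be the coefficients of $v$ in an orthonormal
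eigenbasis of $\Lambda$, with eigenvalues $\lambda_i$, and put
$t_{\ell i}=K_F^{1/(2\beta)}2^{\ell-1}\lambda_i$. Apply \eqref{eq:fap} to the part
of $v$ with $t_{\ell i}\le1$, and apply $\|I-\Pi_{\ell+1}\|\le1$ to the rest. This
yields
\[
\|(I-\Pi_{\ell+1})v\|^2\le2\sum_i\min\{t_{\ell i}^{2\beta},1\}|\hat v_i|^2 ,
\]
and consequently
\[
\sum_{\ell<L}2^{1-\ell}\|(I-\Pi_{\ell+1})v\|^2
\le2K_F^{1/(2\beta)}\sum_i\lambda_i|\hat v_i|^2
\sum_\ell\min\{t_{\ell i}^{2\beta-1},t_{\ell i}^{-1}\}.
\]
The numbers $t_{\ell i}$ double with $\ell$. The inner sum is thus bounded by two
geometric series, with total at most $(1-2^{1-2\beta})^{-1}+2$.
\end{proof}

\subsection{V-cycle convergence}\label{sec:main}

Let $\tilde x_k$ and $\bar x_k$ be the approximations to $x$ contained in
$\tilde z_k$ and $\bar z_k$.

\begin{theorem}[V-cycle convergence]\label{th:main}
Let $A$ be nonsingular with $\|A\|\le1$. Let $(P_\ell)$ and $(R_\ell)$ be
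normalized with constant $c_0$. Assume that they have the multilevel
FAP$(\beta)$, with $\beta\ge1/2$ and constant $K_F$, with respect to
$\sqrt{A^*A}$ and $\sqrt{AA^*}$, respectively. Use the general setting of
Section~\ref{sec:back}, or the accretive setting if it applies. Take the steps
\eqref{eq:tau} and a shift $0<\epsilon\le\sigma_{\min}(A)$, and let $C_*$ be given
by \eqref{eq:Cstar}.
\begin{enumerate}
\item For both schemes, the average of $k$ corrected V-cycles satisfies
\begin{equation}\label{eq:main}
\|x-\bar x_k\|_{\sqrt{A^*A}}\le\frac{2C_*}k\,\|x-x_0\|_{\sqrt{A^*A}} .
\end{equation}
Restarting from $\bar x_k$ every $k=\lceil4C_*\rceil$ cycles therefore at least
halves the error each time.
\item For Scheme II, no averaging is needed:
\[
\|x-\tilde x_k\|_{\sqrt{A^*A}}\le\sqrt{11}\,C_*
\Big(1-\frac1{11(1+C_*)^2}\Big)^{k/2}\|x-x_0\|_{\sqrt{A^*A}} .
\]
\item For Scheme II, there is a polynomial $\hat p$, depending only on $C_*$ and
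of degree $O(C_*^3)$, with $\hat p(0)=1$ and
$\|\hat p(B\cA)\|_{|\cA|}\le\frac12$. After $j\deg\hat p$ steps, unrestarted GMRES
for $\cA z=f$, right preconditioned by the uncorrected cycle $B$, has relative
Euclidean residual at most $2^{-j}\sqrt{\|A\|\|A^{-1}\|}$. This part also holds
with an exact coarsest solve, $\epsilon=0$.
\end{enumerate}
For $\beta>1/2$, the constant $C_*$ depends only on $\beta$, $K_F$, and $c_0$.
\end{theorem}

\begin{proof}
In the general setting, $|\cA|=|\cA^*|=\diag(|A|,|A^*|)$. In both settings,
therefore, $(T_\ell)$ is normalized and has the multilevel FAP$(\beta)$ with
respect to $|\cA|$ and to $|\cA^*|$. Lemma~\ref{lem:stable} gives
$W^{-1}\le C_*|\cA|$ and, after inversion, $|\cA^*|^{-1}\le C_*W$. By
\eqref{eq:dual},
\begin{equation}\label{eq:chain}
\|v\|_{W^{-1}}\le C_*^{1/2}\|v\|_{|\cA|},\qquad
\|v\|_{|\cA|}\le C_*^{1/2}\|\cA v\|_W .
\end{equation}
In particular, $K\le C_*$. By Lemma~\ref{lem:decay}, Theorem~\ref{th:uncond}
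applies with $\omega=1$ to Scheme I, and with $\omega=\frac56$ and $\chi=11$ to
Scheme II. Combining \eqref{eq:chain} with \eqref{eq:avg} gives
\[
\|\bar e_k\|_{|\cA|}\le C_*^{1/2}\|\cA\bar e_k\|_W
\le\frac{2C_*^{1/2}}k\|e_0\|_{W^{-1}}\le\frac{2C_*}k\|e_0\|_{|\cA|}.
\]
This proves part 1, because $\|e_0\|_{|\cA|}=\|x-x_0\|_{|A|}$ and
$\|x-\bar x_k\|_{|A|}\le\|\bar e_k\|_{|\cA|}$.

For Scheme II, \eqref{eq:chain} and the first bound in \eqref{eq:strict} show
that, for every matrix $X$,
\begin{equation}\label{eq:transfer}
\|(I-B\cA)X\|_{|\cA|}\le\sqrt{11}\,C_*\|X\|_{W^{-1}} .
\end{equation}
Taking $X=E^k$ and using the second bound in \eqref{eq:strict} proves part 2.

For part 3, note that $\pi/(2\arccos\frac56)<2.7$. Let $p$ be the polynomial of
Theorem~\ref{th:poly} for $a=2.7$ and $K_0=C_*$. Set $\hat p(t)=(1-t)p(t)^i$,
where $i=\lceil\log_2(2\sqrt{11}\,C_*)\rceil$. Its degree is $O(C_*^3)$, and
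\eqref{eq:transfer} gives $\|\hat p(B\cA)\|_{|\cA|}\le\frac12$.

Neither $\hat p$ nor the norm depends on $\epsilon$. Normalized operators are
injective, so $\cA_L$ is nonsingular by Lemma~\ref{lem:decay}. Hence $B$ is
continuous at $\epsilon=0$, and the bound persists there. Finally, the GMRES
residual is no larger than $\|\cA\,\hat p(B\cA)^je_0\|$, and
\[
\sigma_{\min}(A)\|v\|_{|\cA|}^2\le\|\cA v\|^2\le\|A\|\,\|v\|_{|\cA|}^2 .\qedhere
\]
\end{proof}

The hypotheses on $(P_\ell)$ and $(R_\ell)$ are separate, so in the general
setting the two sequences can be built independently. The theorem covers, for
instance, the pair constructed in \cite{MS} for which both approximation
properties hold and $R^*AP$ is singular.

\begin{remark}[Necessity of approximation]
Consider the general setting with $\|P_\ell\|,\|R_\ell\|\le1$. Write
$W=\diag(W_P,W_R)$, and let $\Pi_\ell^P$ and $\Pi_\ell^R$ be the projections
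associated with the two sequences. Then $K=\|W_P^{-1/2}A^{-1}W_R^{-1/2}\|$. For
$i<L$ we have
$\|W_P^{1/2}(I-\Pi_{i+1}^P)\|^2\le\tau_1+\dots+\tau_i\le2^{i-1}$, and likewise for
$R$. Therefore
\[
\|(I-\Pi_{i+1}^P)A^{-1}(I-\Pi_{j+1}^R)\|\le K\,2^{(i+j-2)/2},\qquad1\le i,j<L .
\]
With $K_F$ in place of $K$, this is the estimate obtained by multiplying the two
weak approximation properties. By \eqref{eq:sharp}, such an estimate is necessary
for Scheme II to contract uniformly in the $W^{-1}$-norm.
\end{remark}

\section{Grid problems}\label{sec:grid}

This section treats a class of matrices for which both the convergence rate and
the cost can be bounded. Let $m=2^J$ with $J\ge2$, and attach $q$ unknowns to each
node of $(\mathbb Z/m\mathbb Z)^d$. Each direction is either periodic or
Dirichlet. In the Dirichlet case, grid functions vanish at the nodes where that
coordinate is zero. Thus $n$ is of order $qm^d$.

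Let $\Delta_i\ge0$ be the operator with stencil $(-1,2,-1)$ in direction $i$. For
orders $s_i\in[1,2]$ and $\epsilon>0$, define
\[
\Lambda=\epsilon I+\sum_{i=1}^d\Delta_i^{s_i/2},\qquad
\delta=\sum_{i=1}^d\frac1{s_i}\ge\frac d2 .
\]
Assume that $A$ couples only nodes at distance at most one in each direction, and
that
\begin{equation}\label{eq:infsup}
\|A\|\le1,\qquad\|\Lambda^{1/2}A^{-1}\Lambda^{1/2}\|\le C_A .
\end{equation}
This is an inf-sup condition in the $\Lambda$-norm. The matrix need not be
definite, its coefficients need not be smooth, and no bound on
$\|\Lambda^{-1/2}A\Lambda^{-1/2}\|$ is assumed.

Give level $\ell$ the spacing $H_{i\ell}=2^{\min\{\lfloor(\ell-1)/s_i\rfloor,J-1\}}$
in direction $i$. Let $L$ be the first level on which all spacings equal
$2^{J-1}$. Let $P_\ell=R_\ell$ be the tensor product of linear interpolation,
scaled by $2^{-1/2}$, in the directions that are coarsened, and of the identity in
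the other directions.

\begin{theorem}[Convergence and cost]\label{th:grid}
Under these assumptions, apply Scheme I with coarsest shift $\epsilon$, in the
general setting or, if $A$ is accretive, in the accretive setting. Then
\[
\|x-\bar x_k\|_\Lambda\le\frac{C(d)\,C_A}k\|x-x_0\|_\Lambda .
\]
The storage and the arithmetic cost of a corrected cycle are $O(n)$ if
$\delta>d/2$ and $O(n\log n)$ if $\delta=d/2$. Forming the hierarchy costs $O(n)$
if $\delta>2d/3$, and $O(n^{3/2})$ in all cases. The implied constants depend only
on $d$, $q$, and the $s_i$.
\end{theorem}

\begin{proof}
One-dimensional linear interpolation by a factor of two has row sums at most $1$
and column sums at most $2$. Hence $\|P_\ell\|\le1$. Next consider a coarse
interval of length $H$ with end values $v_0$ and $v_1$. By convexity, the
trapezoidal sum of the squared modulus of the linear interpolant is at least its
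integral, which is at least $H(|v_0|^2+|v_1|^2)/6$. Summing over intervals and
taking tensor products shows that $(P_\ell)$ is normalized with $c_0=3^{-d}$.

Let $\Pi^{(i)}$ be the orthogonal projection onto functions that are piecewise
linear in direction $i$ with spacing $H\ge2$. The nodal interpolation error $w$ of
a function $v$ vanishes at coarse nodes and satisfies $\Delta_iw=\Delta_iv$ between
them. The smallest Dirichlet eigenvalue on a coarse interval is
$4\sin^2(\pi/(2H))\ge H^{-2}$. Therefore
$\|(I-\Pi^{(i)})v\|\le\|H^2\Delta_iv\|$. Apply this to the spectral part of $v$ on
which $H^2\Delta_i\le1$, and the trivial bound to the rest. The result is
\[
\|(I-\Pi^{(i)})v\|\le\sqrt2\,\|(H^2\Delta_i)^{s_i/2}v\|\le\sqrt2\,H^{s_i}\|\Lambda v\|,
\]
where the last step uses that the $\Delta_i$ commute. For $H=1$ the left side
vanishes. The projection $\Pi_{\ell+1}$ is the product of these commuting
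projections, and $H_{i,\ell+1}^{s_i}\le2^\ell$. Thus \eqref{eq:fap} holds with
$\beta=1$ and $K_F=8d^2$.

In the general setting, read $\Lambda$ as $\diag(\Lambda,\Lambda)$, so that $\cA$
satisfies \eqref{eq:infsup}. Lemma~\ref{lem:stable} gives $W^{-1}\le C_*\Lambda$,
with $C_*$ depending only on $d$. By Lemma~\ref{lem:decay} and \eqref{eq:avg},
\[
\|\bar e_k\|_\Lambda\le C_A\|\cA\bar e_k\|_{\Lambda^{-1}}
\le C_AC_*^{1/2}\|\cA\bar e_k\|_W\le\frac{2C_AC_*}k\|e_0\|_\Lambda .
\]

It remains to count operations. Level $\ell$ has at most
$N_\ell=\prod_i(m/H_{i\ell})$ nodes, and $N_L=2^d$. Let $\rho_\ell$ be the largest
distance in any direction, measured in fine-grid steps, between nodes coupled by
$\cA_\ell$. Since $\cA_{\ell+1}=T_\ell^*(\cA_\ell-\tau_\ell\cA_\ell^2)T_\ell$,
\[
\rho_1\le1,\qquad\rho_{\ell+1}\le2\rho_\ell+2\max_iH_{i\ell}.
\]
It follows that $\rho_\ell\le\ell2^{\ell-1}$. If $\delta=d/2$, then all $s_i=2$,
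and the same recursion gives $\rho_\ell=O(2^\ell)$. Let $w_\ell$ be the largest
number of level-$\ell$ nodes within distance $\rho_\ell$ of a given one. For
$\ell\le J$, the spacing $H_{i\ell}$ is of order $2^{\ell/s_i}$, so
\[
N_\ell=O(n2^{-\delta\ell}),\qquad w_\ell=O(\ell^d2^{(d-\delta)\ell}).
\]
The factor $\ell^d$ is absent when $\delta=d/2$.

A cycle costs $O(\sum N_\ell w_\ell)$ and the setup costs
$O(\sum N_\ell w_\ell^2)$. For $\ell\ge J$, use $w_\ell\le N_\ell$ and
$N_J=O(2^{(d-\delta)J})$. Since $N_\ell$ at least halves every two levels, these
levels contribute no more than a constant times the bound for level $J$. The two
costs are therefore at most constant multiples of
\[
n\sum_{\ell\le J}\ell^{d}2^{(d-2\delta)\ell}\qquad\text{and}\qquad
n\sum_{\ell\le J}\ell^{2d}2^{(2d-3\delta)\ell},
\]
again without the powers of $\ell$ when $\delta=d/2$. The stated bounds follow,
because $2d-3\delta\le d/2$, with equality only if $\delta=d/2$.
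\end{proof}

In the examples below, the matrix is understood to be divided by a constant so
that $\|A\|\le1$.

\begin{example}[Symmetric hyperbolic systems]\label{ex:hyp}
Let $\partial_i$ be the central difference in direction $i$. Let $V_i$ multiply
the unknowns at each node by a Hermitian $q\times q$ matrix of norm at most one,
varying arbitrarily from node to node. Consider the Lax--Friedrichs discretization
\[
A=\frac12\sum_i(V_i\partial_i+\partial_iV_i)+\alpha\sum_i\Delta_i
\]
with Dirichlet conditions and fixed $\alpha>0$. For $q=1$ this is steady advection
in skew-symmetric form, with any bounded velocity field, recirculating or not.

The first sum is skew-Hermitian. With $s_i=2$ and $\epsilon=m^{-2}$, we therefore
have $\re\ip{Av}v\ge\frac\alpha2\|v\|_\Lambda^2$. After scaling, this gives
\eqref{eq:infsup} with $C_A$ depending only on $\alpha$ and $d$. Once the hierarchy
is formed, each halving of the error costs $O(n\log n)$, in every dimension and
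uniformly in the coefficients.

Here $\|W^{1/2}AW^{1/2}\|$ can be unbounded. For constant nonzero velocity, testing
with two fixed smooth functions shows that $\|\Lambda^{-1/2}A\Lambda^{-1/2}\|$
grows at least in proportion to $m$, and $W\ge C_*^{-1}\Lambda^{-1}$.
\end{example}

\begin{example}[Closed streamlines with rough crosswind diffusion]
Let direction $1$ be periodic, and let $\partial_1^-$ be the upwind difference in
that direction. Put $\Lambda'=\epsilon I+\sum_{i\ge2}\Delta_i$ with
$0<\epsilon\le1$. Consider $A=\partial_1^-+A'$, where $A'$ has the stencil allowed
above and, for some $0<c\le C$,
\[
\re\ip{A'v}v\ge c\|v\|_{\Lambda'}^2,\qquad
|\ip{A'v}w|\le C\|v\|_{\Lambda'}\|w\|_{\Lambda'} .
\]
Take $s=(1,2,\dots,2)$. Following Kaplan \cite{Kaplan}, let $\mathcal H$ be the
Fourier multiplier in direction $1$ with symbol
$\mathrm i\operatorname{sgn}(\sin\vartheta)$. Test with $w=v+t\mathcal Hv$, where
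$t=c/(2C)$. The symbol of $\partial_1^-$ is $1-e^{-\mathrm i\vartheta}$, whose
modulus is the symbol of $\Delta_1^{1/2}$. Since
$1-\cos\vartheta+t|\sin\vartheta|\ge t|1-e^{-\mathrm i\vartheta}|$, we obtain
\[
\re\ip{Av}w\ge\min\{t,c/2\}\|v\|_\Lambda^2,\qquad\|w\|_\Lambda\le2\|v\|_\Lambda .
\]
This proves \eqref{eq:infsup} after scaling. As $\delta=(d+1)/2$, a cycle costs
$O(n)$. In two dimensions the setup also costs $O(n)$.
\end{example}

\section{Discussion}\label{sec:disc}

The three facts recalled in Section~\ref{sec:intro} now have counterparts for every
nonsingular matrix. With admissible relaxation and $\omega<1$, the corrected
V-cycle converges for all coarse spaces, and \eqref{eq:sharp} determines its rate
up to a factor depending on $\omega$. For normalized tentative operators,
Theorem~\ref{th:main} bounds the rate by fine-grid approximation properties for the
left and right singular vectors.

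This gives constructive answers to the two questions of \cite{MS}. Compatibility
need not be tested when restriction and interpolation are derived from a common
tentative operator by the relaxation itself, and the embedding \eqref{eq:embed}
provides such an operator for any $P$ and $R$. Relaxation on the normal equations is
replaced by one or two Richardson steps on $\cA_\ell$, and the number of steps does
not grow with the approximation constants.

The results have limits. They concern the hierarchy \eqref{eq:coarse}, and they do
not establish convergence of classical or reduction-based AMG with coarse-grid
operators $R^*AP$. The general setting doubles the number of unknowns. Outside
Section~\ref{sec:grid}, we have neither constructed tentative operators nor bounded
fill, and within that section the setup cost can be superlinear. For directed graph
Laplacians, almost linear total time is already available by sparsification
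\cite{Cetal}. All statements assume exact arithmetic, the constants have not been
optimized, and no numerical experiments are reported. A natural next question is
whether the operators \eqref{eq:coarse} can be sparsified, for general matrices,
while preserving an estimate like \eqref{eq:energy}.

\appendix
\section*{Appendix}

\begin{proof}[Proof of Theorem~\ref{th:poly}]
We bound a resolvent in a sector, and then use the classical device of summing a
Neumann series after a conformal change of variable.

In the notation of the proof of Theorem~\ref{th:uncond}, equations
\eqref{eq:xieta} and \eqref{eq:expand} give
\[
\|u\|_{W^{-1}}^2-\|u-W\tr\|_{W^{-1}}^2=\xi^2-\eta^2\ge(1-\omega^2)\|u\|_{W^{-1}}^2 .
\]
Here $u=\widehat W\tr$, and $\tr$ ranges over all vectors by \eqref{eq:res}. Thus
$\|(\widehat W-W)\tr\|_{W^{-1}}\le\omega\|\widehat W\tr\|_{W^{-1}}$ for all $\tr$. It
follows that $\widehat W$ is nonsingular and that
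\[
N:=W^{1/2}\widehat W^{-1}W^{1/2}\qquad\text{satisfies}\qquad\|I-N\|\le\omega .
\]
In particular, $\|N\|\le2$. The matrix $X=W^{1/2}\cA W^{1/2}$ is accretive, and
$\|X^{-1}\|\le K_0$. By \eqref{eq:res},
\[
F_1:=W^{-1/2}B\cA W^{1/2}=I-(I+N^{-1}X)^{-1}=(N+X)^{-1}X .
\]
We must find $p$ with $p(0)=1$ and $\|p(F_1)\|\le\frac12$.

Let $a'$ be the midpoint of $\pi/(2\arccos\omega)$ and $a$. Put $\psi=\pi/(2a')$, so
that $\cos\psi>\omega$. For $\zeta=|\zeta|e^{\mathrm i\vartheta}\ne0$ with
$|\vartheta|<\psi$,
\[
\re\big(e^{-\mathrm i\vartheta}\ip{(N+\zeta X)v}{v}\big)\ge(\cos\psi-\omega)\|v\|^2 .
\]
Hence
\[
F(\zeta):=\zeta(N+\zeta X)^{-1}X=I-(N+\zeta X)^{-1}N
\]
is analytic in this sector, and $\|F(\zeta)\|\le C_1:=1+2/(\cos\psi-\omega)$ there.
Since $I-F(\zeta)=\zeta^{-1}F(\zeta)X^{-1}N$, we also have
\[
\|I-F(\zeta)\|\le2C_1K_0/|\zeta| .
\]

The function $\zeta(w)=((1+w)/(1-w))^{1/a'}$ maps the unit disk into the sector, and
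$\zeta(0)=1$. Because
\[
F(\zeta)=\zeta\big(I+(\zeta-1)F_1\big)^{-1}F_1 ,
\]
expansion at $w=0$ gives
\[
F(\zeta(w))=\sum_{j\ge0}\phi_j(F_1)w^j,\qquad|w|<1 .
\]
Each $\phi_j$ is a polynomial of degree at most $j+1$ that depends only on $a'$ and
satisfies $\phi_j(0)=0$. Cauchy's estimate gives $\|\phi_j(F_1)\|\le C_1$.

Set $\kappa=(8C_1K_0)^{-a'}$ and $w_0=1-\kappa$. Then $\zeta(w_0)\ge8C_1K_0$, so
$\|I-F(\zeta(w_0))\|\le\frac14$. Let $k=\lceil\kappa^{-1}\log(4C_1/\kappa)\rceil$. At
$w=w_0$, the terms of the series with $j\ge k$ have total norm at most
$C_1e^{-k\kappa}/\kappa\le\frac14$. Therefore
\[
p(t)=1-\sum_{j<k}\phi_j(t)w_0^j
\]
satisfies $p(0)=1$ and $\|p(F_1)\|\le\frac12$. Its degree is at most $k$, and
$k\le C(\omega,a)K_0^a$ because $a'<a$.
\end{proof}

\end{document}
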